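# Generalizing Case Slots When Words Have Boundedly Many Senses: Nearly the MDL Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of generalizing the values of a case slot with a thesaurus when words are ambiguous and the data carry no sense tags. For unambiguous words, Li and Abe find the tree cut model of minimum description length efficiently. We show that this becomes NP-hard with three senses per word, but that nearly all of its statistical benefit remains attainable. Fix a bound $s$ on the number of senses per word and constants $\varepsilon,\eta>0$. Given any thesaurus tree over $N$ words and $n$ independent observations, our polynomial time estimator has expected Kullback–Leibler divergence at most $1+\eta$ times that of the best $K$-class tree cut model, plus $K^{1+\varepsilon}\,\mathrm{polylog}(Nn)/n$. Nothing is assumed about how senses are assigned to words. The output is a word distribution, which need not be a tree cut model, and the degree of the polylogarithm depends on $s$ and $\varepsilon$. The proof rests on a structure theorem which removes cancellation from sums of $s$ step functions in unrelated orderings.

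**Keywords:** Case Frame, Tree Cut Model, Word Sense Ambiguity, MDL Principle, Sparse Regression

## 1 Introduction

We consider the problem of learning which nouns can fill a case slot from a corpus without sense annotation. Li and Abe formulated slot generalization as the estimation of a *tree cut model* of a thesaurus, and solved it by the MDL (Minimum Description Length) principle (Li & Abe 95). Their method is efficient, and its error is governed by the number $K$ of classes in the true model, rather than by the number $N$ of words.

Both properties are established for a thesaurus in which every word occupies one leaf. In a real thesaurus a word has several senses, and we do not observe which one was used. Li and Abe's experiments divide the frequency of each word equally among its senses. Later methods treat the senses as hidden variables (Abney & Light 99; Ciaramita & Johnson 00). These methods do not come with a guarantee on both running time and rate of convergence.

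In this paper we obtain both guarantees for any fixed bound $s$ on the number of senses per word. The tree may have any depth and shape, and the true distribution need not be a tree cut model. The estimation error is $K^{1+\varepsilon}\,\mathrm{polylog}(Nn)/n$ for any fixed $\varepsilon>0$, while order $K/n$ is unavoidable even without ambiguity. The method constructs new word classes from the thesaurus and adjusts their probabilities, so its output is in general not a cut.

The construction of these classes is of independent use. It also gives a nearly optimal polynomial time predictor for sparse linear regression with Gaussian noise, whenever the design has boundedly many nonzero entries per row and the mean and coefficients are polynomially bounded relative to the noise.

Logarithms are natural unless a base is shown. Running time counts operations on real numbers, with singular value decomposition taken as a polynomial time primitive.

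## 2 The Problem Setting

### 2.1 Tree Cut Models with Hidden Senses

Fix a verb and a slot. We observe $n$ independent draws from an unknown distribution $p$ on $N\ge3$ words. A *thesaurus* is a rooted tree whose leaves are senses. Each sense belongs to one word, and each word has between one and $s$ senses.

A *cut* is a set of nodes whose leaf sets partition the leaves. A *tree cut model* $M$ assigns a probability $P(C)$ to each class $C$ of a cut and spreads it uniformly over the senses in $C$. Only the word is observed, so

$$P_M(w)=\sum_{\text{senses }\sigma\text{ of }w}\frac{P(C_\sigma)}{|C_\sigma|},\tag{1}$$

where $C_\sigma$ is the class containing $\sigma$. We write $K(M)$ for the number of classes. Error is measured by

$$D(p\|q)=\sum_w\Big(p(w)\log\frac{p(w)}{q(w)}-p(w)+q(w)\Big),$$

which is the Kullback–Leibler divergence when $q$ sums to one.

### 2.2 The Word Sense Ambiguity Problem

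Up to a term common to all cuts, the description length of $M$ on data $w_1,\dots,w_n$ is

$$\frac{K(M)-1}{2}\log n-\sum_{j=1}^n\log P_M(w_j).\tag{2}$$

For $s=1$ this splits into a sum over subtrees, which is why Li and Abe's algorithm Find-MDL works. An ambiguous word ties distant subtrees together inside one logarithm. Equal division of frequencies does not undo this, because the divided probabilities are in general not constant on the classes of the true cut. The obstacle is not specific to Find-MDL, as we prove in Appendix A.

**Proposition 1** *Finding the cut of a model that minimizes (2) is NP-hard for $s=3$.*

### 2.3 Sums of Step Functions

Given an ordering of a finite set, a *$k$-step function* is a function that is constant on each of at most $k$ intervals which partition the set.

List the leaves of the thesaurus in depth-first order, so that every class is an interval. Number the senses of each word arbitrarily. Let the $j$-th ordering of the words sort them by their $j$-th senses, with the words that have no $j$-th sense placed last. Then (1) becomes

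$$P_M=u_1+\dots+u_s,\tag{3}$$

where $u_j$ is a nonnegative $(K(M)+1)$-step function in the $j$-th ordering. This is the only property of the model that we use.

## 3 Generalization Method Based on New Word Classes

The orderings in (3) are arbitrary. Two models can therefore have very different summands and almost the same sum. Their difference may then be nearly invisible in the frequency of every thesaurus class. We first remove this cancellation, and then describe the estimator.

### 3.1 Constructing a Stable Dictionary

Write $xu$ for the coordinatewise product of two vectors, and $\|\cdot\|$ for the Euclidean or operator norm.

**Theorem 1** *For every $s$ and $0<\varepsilon<1$ there is a constant $C$ with the following property. Suppose we are given $s$ orderings of $\{1,\dots,m\}$, weight vectors $x_1,\dots,x_s\in\mathbb R^m$, and integers $Q\ge\max(m,3)$ and $k\ge(\log Q)^C$. In time polynomial in $Q$ one can compute a matrix $\Psi$ with unit columns and at most $k^\varepsilon$ nonzero entries per row, such that every vector*

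$$\rho=x_1u_1+\dots+x_su_s,$$

*with $u_j$ a $k$-step function in the $j$-th ordering, can be written as $\rho=\Psi a$, where $a$ has at most $k^{1+\varepsilon}$ nonzero entries and*

$$\|a\|\le k^\varepsilon\|\rho\|+\frac1Q\Big(\sum_j\|x_ju_j\|^2\Big)^{1/2}.\tag{4}$$

Thus the coefficients are controlled by the size of the sum, even when the summands are polynomially larger.

The proof is in Appendix B. It cuts the orderings into blocks, and splits the blocks until their overlaps mix rapidly inside each connected component. Cancellation is then confined to a space of small dimension in each component, and these spaces make up the dictionary.

Several ingredients have earlier sources. Enlarging a dictionary to repair its conditioning is the 'feature adaptation' of (Kelner et al. 23). The splitting adapts the random walk argument of (Arora et al. 10). The removal of rows of high leverage follows (Dunagan & Vempala 04). The expansion of a resolvent into connected parts is modeled on many-body scattering theory (Weinberg 64).

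### 3.2 An Efficient Algorithm

The estimator maintains a positive vector $q$, initially uniform, and improves it on successive fresh batches of data. Figure 1 shows one step. Here $\hat p$ is the empirical distribution of the batch, $\nu$ is a significance threshold, and $\tau=1/(Nn^2)$.

> **algorithm** Refine$(q,\hat p,k)$
> 1. For each $j\le s$, sort the words by $\lceil\log_2q(w)\rceil$, breaking ties by the $j$-th ordering.
> 2. Compute the matrix $\Psi$ of Theorem 1, using each of these orderings twice, with weights $q^{-1/2}$ and $q^{1/2}$.
> 3. For each column $\psi$, write the positive and negative parts of $\psi/\sqrt q$ in binary, to $O(\log Nn)$ places. For each part and place, form the class of words whose digit is 1.
> 4. Let $\Omega\ge1$ be the largest number of classes containing one word.
> 5. For each class $S$, put $x=\sqrt{\hat p(S)}$ and $y=\sqrt{q(S)}$. **If** $|x-y|\ge2\nu$ **then** $\alpha_S:=(x-y)/(x+y)$ **else** $\alpha_S:=0$.
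> 6. Multiply each $q(w)$ by $1+\frac1{18\Omega}\sum_{S\ni w}\alpha_S$, and clip the result to $[\tau,1]$.

Figure 1: The algorithm Refine

The full estimator runs one phase of such steps for each guess $K=1,2,4,\dots$, and finally normalizes $q$. The update in lines 5 and 6 is of the kind used in iterative scaling (Darroch & Ratcliff 72) and multicalibration (Hébert-Johnson et al. 18). The guarantee comes from the choice of classes. Appendix C gives the parameters and proves our main result.

**Theorem 2** *For every $s$ and $\varepsilon>0$ there are a constant $C$ and a polynomial time estimator $\hat q$ with the following property. For every thesaurus with at most $s$ senses per word, every distribution $p$, and every given $0<\eta\le1$,*

$$\mathbb E\,D(p\|\hat q)\le\inf_M\left[(1+\eta)\,D(p\|P_M)+\frac{K(M)^{1+\varepsilon}\log^C(Nn)}{\eta^2\,n}\right].\tag{5}$$

*More generally, for any $s$ given orderings, the infimum may be taken over all distributions that are sums of nonnegative $(K+1)$-step functions, one in each ordering, with $K\ge1$ in place of $K(M)$.*

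The general form also covers a thesaurus that is a directed acyclic graph in which each word lies in at most $s$ classes. Let the $j$-th ordering sort the words by their $j$-th class. Any mixture of $K$ uniform distributions on classes is then a sum of $s$ nonnegative $(2K+1)$-step functions.

### 3.3 Estimation, Compression and MDL

The statistical justification of MDL is that its error is bounded by the best trade-off between approximation error and description length per observation (Barron & Cover 91). Inequality (5) has this form. It also yields a code. Encode each word with the estimate computed from its predecessors, and sum (5) over the sample sizes. If $p$ is a $K$-class model, the expected code length exceeds the entropy of the data by $K^{1+\varepsilon}\,\mathrm{polylog}(Nn)$. This is to be compared with the parameter cost $\frac{K-1}2\log n$ in (2).

Earlier efficient methods do not give this bound. Word-based smoothing has error of order $N/n$ in large samples. Methods for mixtures of step functions need a common ordering (Chan et al. 13). Treating (3) as an $s$-dimensional histogram can require order $K^s$ cells. The fast rates known for convex estimators of sparse mixtures assume incoherence or compatibility of the components (Bunea et al. 10; Dalalyan & Sebbar 18). Classes that share many ambiguous words can violate these conditions.

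## 4 An Application to Sparse Regression

**Theorem 3** *Fix $s$ and $\varepsilon>0$. Suppose we are given $s$ orderings, weight vectors $x_1,\dots,x_s\in\mathbb R^m$, integers $k\le m$ and $Q\ge\max(m,3)$, and an observation $Y\sim\mathcal N(\mu,\sigma^2I_m)$ with $\sigma$ known and $\|\mu\|\le Q\sigma$. A randomized estimator $\hat\mu$, computable in time polynomial in $Q$, satisfies with probability at least $1-1/Q$*

$$\|\hat\mu-\mu\|^2\le\inf_f\|f-\mu\|^2+\sigma^2k^{1+\varepsilon}\log^CQ.$$

*Here $C=C(s,\varepsilon)$, and $f$ ranges over the sums $\sum_jx_ju_j$ of weighted $k$-step functions with $\sum_j\|x_ju_j\|^2\le Q^2\sigma^2$.*

The proof is in Appendix D. Taking $x_j=1$ gives additive models with $s$ piecewise constant components and arbitrarily dependent covariates.

Next, let $X$ be any matrix with unit columns and at most $s$ nonzero entries per row. Let $x_j$ hold the $j$-th nonzero entry of each row, or zero if there is none, and order the rows by the column of that entry. For $k$-sparse $\theta$, the vector $X\theta$ is a sum of $s$ weighted $(2k+1)$-step functions, and $\sum_j\|x_ju_j\|^2=\|\theta\|^2$. So if $\mu=X\theta$ and $\|\theta\|/\sigma$ is polynomial in $m$, the mean squared prediction error is $\sigma^2k^{1+\varepsilon}\,\mathrm{polylog}(m)/m$, with no restricted eigenvalue condition.

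In contrast, convex coordinatewise penalties such as the Lasso can be held to the rate $m^{-1/2}$ by a design with two nonzero entries per row (Zhang et al. 17). Recent positive results for ill-conditioned designs assume few outlying eigenvalues (Kelner et al. 23) or a random support (Chandrasekaran et al. 25). The hardness theorem of (Zhang et al. 14) concerns estimators that return a $k$-sparse coefficient vector, which ours does not.

## 5 Conclusions

When words have boundedly many senses, case slots can be generalized from untagged data in polynomial time and at nearly the rate of MDL, although exact MDL is NP-hard. The guarantee holds for every tree, tolerates a misspecified model, and depends only polylogarithmically on the vocabulary.

The method has three limitations. It estimates word probabilities and does not recover senses or a cut. It does not cover a number of senses that grows with the vocabulary. Finally, the constant $C$ given by the proof is far too large for practical use, and we report no experiments. Whether the factor $K^\varepsilon$ can be removed remains open.

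## A Proof of Proposition 1

Exact Cover by 3-Sets is NP-complete even when each element lies in at most three triples (Garey & Johnson 79, problem SP2). Take an instance with $n>27$ elements, each in some triple, and $m$ triples. Then $n/3\le m\le n$.

The data consist of each element once. The root of the thesaurus has a child $v$ for each triple, and $v$ has two children. One dominates three leaves, which are senses of the elements of the triple. The other dominates $3n$ leaves, which are senses of distinct unobserved words. Put

$$L_0=n\log n+\tfrac12(m+n/3-1)\log n.$$

An exact cover gives a model of length $L_0$: split the nodes of the cover, and give each of their triples probability $3/n$.

Consider any cut below the root that splits $e$ of the nodes $v$. It has at least $m+e$ classes. Let $j\ge n-3e$ be the number of elements that lie in no split triple. An unsplit node gives only a fraction $1/(n+1)$ of its probability to elements. Hence the probabilities of the elements still sum to at most one after those of these $j$ elements are multiplied by $n+1$. The length is therefore at least

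$$n\log n+j\log(n+1)+\tfrac12(m+e-1)\log n.$$

This exceeds $L_0$ unless $j=0$ and $e=n/3$, in which case the split nodes form an exact cover. The cut consisting of the root has length at least $n\log(mn)>L_0$. So an optimal cut exhibits an exact cover whenever one exists. □

## B Proof of Theorem 1

Notation in this appendix is local to it. If $k\ge m$, take $\Psi=I$. Otherwise we work in *passes*. A pass receives the set $U_0$ of rows not yet covered, and covers at least a quarter of them. Sections B.1–B.4 concern one pass.

Put

$$b=\lceil k^{\varepsilon/5}\rceil,\quad s_0=s\lceil1+30/\varepsilon\rceil,\quad C_1=30\cdot4^{s_0},\quad\gamma=\frac{\varepsilon}{60C_1},$$

$$H=k^\xi,\qquad t=1+\lceil\gamma^{-1}\log(10/\xi)\rceil.$$

The constant $\xi\in(0,1)$ is fixed in B.3. The constant $C$ is chosen last. We may thus assume that $k$ is large and that $\log Q\le k^{1/C}$ is below any fixed power of $k$ that we need. Implied constants do not depend on $\xi$ or $C$, and $o(1)$ refers to $k\to\infty$.

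### B.1 Splitting the Blocks

For each ordering and each power $D\le|U_0|$ of $b$, including $1$, divide $U_0$ into consecutive blocks of length $D$, the last possibly shorter. Call this partition a *layer*. There are $O(\log Q)$ layers, and layer $i$ has block length $D_i$.

The *spread* of a nonempty set $A$ of layers is $\max_{A}D_i/\min_{A}D_i$. Call $A$ *admissible* if its spread is at most $k^6$, and *narrow* if it is at most $k^3$. An admissible set has at most $s_0$ members. A layer belongs to at most $4^{s_0}$ admissible sets and at most $2^{s_0}$ narrow sets.

We shall replace the layers by finer partitions $P_i$ of a subset $U\subseteq U_0$. Let $P_A$ be the finest partition that is refined by every $P_i$ with $i\in A$. Its members are the *$A$-cells*. Let $E_A$ be the orthogonal projection that averages over $A$-cells. The *capped size* of an $A$-cell $c$ is

$$\omega(c)=\min\big(|c|,\ k^3\max_{i\in A}D_i\big).$$

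**Lemma 1** *In polynomial time one can find $U$ and the $P_i$ such that $|U|\ge|U_0|/2$, every cell of $P_i$ has at least $D_ik^{-\varepsilon/5}$ rows, and the following holds. Whenever $A\cup B$ is admissible, the entries of $(E_AE_B)^t$ on any $(A\cup B)$-cell $c$ are at most $H/\omega(c)$.*

*Proof.* Start with the blocks. Whenever a cell of $P_i$ has fewer than $D_ik^{-\varepsilon/5}$ rows, delete its rows from $U$.

When no deletion applies, test each ordered pair $(A,B)$ with admissible union and each row $x$, lying in the $(A\cup B)$-cell $c$. Let $f_1,\dots,f_t$ result from applying $E_A,E_B,E_A,\dots$ to the unit vector at $x$. Put $h_j=\log(\omega(c)\|f_j\|^2)$. The test is passed if $h_t\le\log H$. Each entry of $(E_AE_B)^t$ is an inner product of two vectors of the form $f_t$. So the required bound holds once all tests are passed.

*Finding a split.* Suppose a test fails. The $h_j$ are nonincreasing, $h_1\le10\log k$, and $h_t>\xi\log k$. By the choice of $t$, some $j<t$ has $h_{j+1}\ge(1-\gamma)h_j$. Write $h=h_j$, $f=f_j$, $g=f_{j+1}$, and $\beta=\|g\|^2/\|f\|^2\ge e^{-\gamma h}$. Since

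$$\|g\|^2=\langle f,g\rangle\le\|\min(f,g)\|\,\|\max(f,g)\|,$$

we have $\|\min(f,g)\|^2\ge\beta^2\|f\|^2/2$.

Let $F_u=\{f>u\}$, $G_u=\{g>u\}$ and $u_0=\beta^2\|f\|^2/8$. As $f$ sums to one, $u|F_u|\le1$. Hence

$$\int_{u_0}^\infty2u|F_u\cap G_u|\,du\ge\frac{\beta^2\|f\|^2}4,\qquad\int_0^\infty2u(|F_u|+|G_u|)\,du\le2\|f\|^2.$$

For some $u\ge u_0$, therefore, $F_u\cap G_u$ is nonempty and

$$\frac{\beta^2}8(|F_u|+|G_u|)\le|F_u\cap G_u|\le\frac1{u_0}\le\omega(c)e^{-h/2}.$$

Now prune $F_u\cap G_u$. Whenever it contains a positive fraction less than $e^{-3\gamma h}$ of a cell of some $P_i$, $i\in A\cup B$, drop that cell's rows from it. Each such cell lies in $F_u$ or in $G_u$. So at most $s_0e^{-3\gamma h}(|F_u|+|G_u|)$ rows are dropped. Since $e^{\gamma h}\ge k^{\gamma\xi}>8s_0$, a nonempty set $c'$ remains.

For each $i\in A\cup B$ and each cell $z\in P_i$ that meets $c'$, make $z\cap c'$ a new cell. Call it a *child* of $z$ with *gain* $h$. The rest of $z$, if any, keeps the name $z$. Then resume the process.

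*Counting the cells.* For $z\in P_i$, define a potential by summing $\log(\omega(c)k^{\varepsilon/5}/D_i)$ over the admissible $A\ni i$, where $c$ is the $A$-cell containing $z$. The terms never increase. They are at most $10\log k$, and they are nonnegative whenever a split is about to be made.

After a split, $c'$ is a union of $(A\cup B)$-cells. So a child of gain $h$ has potential at least $h/2$ below that of its parent before the split. Every gain is between $\xi\log k$ and $10\log k$. Thus the gains along a line of descent sum to at most $C_1\log k$, and the line has length at most $C_1/\xi$.

A child of gain $h$ takes at least a fraction $e^{-3\gamma h}$ of what remains of its parent. These fractions sum to at most $1+\log Q$ over the children of one cell. Weight each descendant of a block by the product of the fractions $e^{-3\gamma h}$ along its line. Generation $r$ has total weight at most $(1+\log Q)^r$, and each weight is at least $k^{-3\gamma C_1}$. So a block and its descendants number at most

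$$k^{3\gamma C_1}(2+\log Q)^{C_1/\xi}\le k^{\varepsilon/10}.$$

In particular the process ends in polynomial time. Layer $i$ has at most $2|U_0|/D_i$ blocks, so it causes at most $2|U_0|k^{-\varepsilon/10}$ rows to be deleted. The total over all layers is at most $|U_0|/2$. □

### B.2 Consequences of Mixing

Write $1_F$ both for the indicator of $F$ and for multiplication by it. Call a matrix $T$ on $\mathbb R^U$ *$(A,R)$-flat* if $\|T\|\le1$ and $|T|\le R\,E_A$ entrywise. Such a matrix is block diagonal with respect to $P_A$.

For narrow $A$, call an $A$-cell *small* if its size is at most $k^2\min_{i\in A}D_i$. A small cell has $\omega(c)=|c|$, and for $B\subseteq A$ the $B$-cells inside it are small.

**Lemma 2** *Let $A\cup B$ be admissible and let $c$ be an $(A\cup B)$-cell.*

*(a) If $F\subseteq c$ and $|F|\le\delta\,\omega(c)$, then $\|E_A1_FE_B\|\le(H\delta)^{1/(2t)}$.*

*(b) Suppose $c$ is small, $R\ge H$, $T$ is $(A,R)$-flat and $T'$ is $(B,R)$-flat. On $c$, the product $TT'$ is within $1/R$ in norm of an $(A\cup B,R^{7t})$-flat matrix of rank at most $R^{7t}$.*

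*Proof.* (a) Let $X=E_A1_FE_B$. All entries are nonnegative, so we may drop all but one factor $1_F$ to get

$$\|X\|^{2t}\le\operatorname{tr}(XX^\top)^t\le\operatorname{tr}\big(1_F(E_BE_A)^t\big)\le H\delta.$$

(b) Let $X=TT'$ on $c$. By Lemma 1, the diagonal entries of $(XX^\top)^t$ and $(X^\top X)^t$ are at most $R^{4t}H/|c|$. In the singular value decomposition $X=\sum\sigma_ju_jv_j^\top$, keep the terms with $\sigma_j\ge1/R$. By the trace bound there are at most $R^{6t}H$ of them. The $(x,x')$ entry of their sum has absolute value at most

$$R^{2t}\sum_j\sigma_j^{2t}|u_j(x)v_j(x')|\le R^{6t}H/|c|,$$

by the Cauchy–Schwarz inequality. □

### B.3 Active Cells

In B.4 we fix a polynomial whose degree $\kappa\ge1$ depends only on $s_0$. Put $\chi=(7t)^{2\kappa}$, $r_1=0$ and $d_1=1$, and define

$$R_l=Hd_l,\qquad r_{l+1}=HR_l^\chi,\qquad d_{l+1}=Hr_{l+1},$$

$$R=R_{s_0}^\chi,\qquad\delta=H^{-1}(HR^2)^{-2t},\qquad\Gamma=\delta^{-2(8t)^{s_0}}.$$

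The numbers $R$, $1/\delta$ and $d_l$ for $l\le s_0$ are at most $\Gamma$. Moreover $\Gamma\le k^{\xi t^{O(1)}}$, and $t=O(\log(10/\xi))$. We can therefore fix $\xi$ so small that $\Gamma\le k^{\varepsilon/20}$.

**Lemma 3** *Let $i$ be a layer and let $Z\subseteq U$ have $|Z|\le2bkD_i$. There is $Z^*\supseteq Z$ with $|Z^*|\le\Gamma|Z|\le k^2D_i$ such that, for every narrow $A\ni i$, each $A$-cell $c$ either lies in $Z^*$ or has $|c\cap Z^*|\le\delta\,\omega(c)$.*

*Proof.* Consider the sets $A\ni i$ of layers whose block lengths are within a factor $k^3$ of $D_i$. There are at most $2^{s_0}$ of them. They are admissible and closed under union, and they include every narrow set containing $i$. Put $\delta_A=\delta^{(8t)^{|A|-1}}$.

Start with $Y=Z$. While some $A$-cell $c\not\subseteq Y$ has $|c\cap Y|>\delta_A|c|$, add to $Y$ such a cell with $|A|$ largest. We show by induction that $|Y|\le\Gamma|Z|$ after each addition.

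Let $v_A$ be the total size of the $A$-cells added so far. When an $A$-cell is added, its rows already in $Y$ come from $Z$ or from earlier $B$-cells with $B\not\supseteq A$.

Suppose $A$ and $B$ are incomparable, and let $c$ be an $(A\cup B)$-cell containing an added $A$-cell. Consider the moment just before the last such addition. The priority rule gives $|Y\cap c|\le\delta_{A\cup B}|c|$. The induction hypothesis gives $|Y|\le k^2D_i\le\delta_{A\cup B}k^3D_i$. Thus $|Y\cap c|\le\delta_{A\cup B}\,\omega(c)$. Let $F$ be the union of the $B$-cells in $c$ added before that moment, and $G$ the union of all added $A$-cells in $c$. Lemma 2(a) gives

$$|F\cap G|=\langle1_G,(E_A1_FE_B)1_F\rangle\le\delta_B^2\sqrt{|F||G|}.$$

Summing over $c$, we obtain

$$\delta_Av_A\le|Z|+\sum_{B\subsetneq A}v_B+\sum_{B\text{ incomparable with }A}\delta_B^2\sqrt{v_Av_B}.$$

Choose $A$ to maximize $\delta_A^2v_A$. Every term in the two sums is then at most $\delta\cdot\delta_Av_A$; for the first sum we use $\delta_A\le\delta_B^3$. Since $2^{s_0}\delta\le1/2$, it follows that $\delta_Av_A\le2|Z|$. Hence $v_B\le2\delta\,\delta_B^{-2}|Z|$ for every $B$, and $|Y|\le|Z|+\sum_Bv_B\le\Gamma|Z|$.

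Let $Z^*$ be the final $Y$. A cell $c$ not contained in it has $|c\cap Z^*|\le\delta|c|$, and also $|Z^*|\le\delta k^3D_i$. □

Now fix a vector $\rho$ as in Theorem 1. An interval is a disjoint union of blocks, with at most $2b$ from each layer of its ordering. Decompose the steps of every $u_j$ in this way. Let $Z_i$ be the part of $U$ covered by the blocks used from layer $i$, and let $Z_i^*$ be given by Lemma 3.

Call an $A$-cell *active* if $A$ is narrow and the cell lies in $Z_i^*$ for every $i\in A$. Let $F_A$ be the union of the active $A$-cells, so that $F_A$ is empty if $A$ is not narrow. Active cells are small, and $F_A\subseteq F_B$ for $B\subseteq A$. By the lower bound on cell sizes, each $A$ has at most

$$2bk\Gamma k^{\varepsilon/5}\le4k^{1+\varepsilon/2}\tag{6}$$

active cells. Activity is used only in the analysis, and the construction does not depend on it.

**Lemma 4** *Let $A$ and $B$ be narrow, let $T$ be $(A,R)$-flat, and let $T'$ be $(B,R)$-flat. Then*

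$$\big\|1_{F_A}T\,1_{F_B}T'-1_{F_{A\cup B}}TT'\big\|$$

*is at most $1/H$ if $A\cup B$ is narrow, and at most $k^{-1/4}$ otherwise.*

*Proof.* The first product is dominated entrywise by $R^2E_A1_FE_B$, where $F=F_A\cap F_B$. This set lies in $Z_i^*$ for every $i\in A\cup B$.

Suppose $A\cup B$ is narrow. Both products are block diagonal with respect to $P_{A\cup B}$, and they agree on active cells. On an inactive cell $c$ the second is zero, and $|F\cap c|\le\delta\,\omega(c)$ by Lemma 3. Lemma 2(a) bounds the first by $R^2(H\delta)^{1/(2t)}=1/H$.

Otherwise there are $i,i'\in A\cup B$ with $D_{i'}>k^3D_i$, and by symmetry we may take $i'\in A$. Then $|F|\le k^2D_i$ is at most a fraction $k^{-4/5}$ of any $A$-cell. So $\|E_A1_F\|\le k^{-2/5}$, while $R^2\le k^{1/10}$. □

### B.4 Halving the Coefficients

Suppose that for each narrow $A$ we have an $(A,R_{|A|})$-flat matrix $J_A$ which vanishes outside the small cells. A coefficient vector $y=(y_A)$ has one component in $\mathbb R^U$ for each narrow $A$. Put $Jy=\sum_AJ_Ay_A$. Call $y$ *active* if every $y_A$ is supported on $F_A$.

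**Lemma 5** *From $J$ one can compute, for each small $A$-cell $c$, a space $W'_c$ of vectors supported on $c$ and lying in the range of $J$, with*

$$\dim W'_c\le\operatorname{rank}(J_A|_c)+r_{|A|}.$$

*For every active $y$ there are $w_c\in W'_c$, indexed by the active cells, such that*

$$Jy=\sum_cw_c,\qquad\Big(\sum_c\|w_c\|^2\Big)^{1/2}\le C_2\|Jy\|+\tfrac12\|y\|,$$

*where $C_2$ depends only on $s_0$.*

*Proof.* We use two small constants, $\lambda$ and then $\zeta$, chosen at the end. In this proof the constants in $O(\sqrt\lambda)$ and $O(\zeta)$ depend only on $s_0$.

*Step 1: the operators.* Let $\phi(x)=\lambda/(\lambda+x)$. For a coordinate projection $\Pi$ on coefficient space, put $\Phi(\Pi)=\Pi\,\phi(\Pi J^\top J\Pi)\,\Pi$. The singular value decomposition of $J\Pi$ gives

$$J\Phi(\Pi)=\phi(J\Pi J^\top)J\Pi,\qquad\|J\Phi(\Pi)\|\le\sqrt\lambda/2,\tag{7}$$

$$\|y-\Phi(\Pi)y\|\le\frac{\|Jy\|}{2\sqrt\lambda}\quad\text{if }\Pi y=y.\tag{8}$$

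Let $\Phi_A$ and $\Phi_A^-$ be the operators for the projections onto the components $B\subseteq A$ and $B\subsetneq A$, respectively. Let $\Phi_*$ be the operator for the projection onto active vectors. With $\Phi_\emptyset=0$, define

$$\Delta_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\Phi_B,\qquad\Delta_A^-=\Delta_A-\Phi_A+\Phi_A^-.$$

These act separately on each $A$-cell, and only on the components $B\subseteq A$. A component is involved for at most $2^{s_0}$ sets $A$. Summing such operators over $A$ therefore costs only a constant factor in norm.

*Step 2: expansion into paths.* Choose a polynomial of degree $\kappa$ within $\zeta$ of $\phi$ on $[0,2^{s_0}+1]$. Replacing $\phi$ by it expands each operator as a linear combination of *paths* $(B_0,\dots,B_j)$ with $j\le\kappa$. A path maps component $B_j$ to component $B_0$ by

$$(J_{B_0}^\top J_{B_1})(J_{B_1}^\top J_{B_2})\cdots(J_{B_{j-1}}^\top J_{B_j}).$$

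By inclusion and exclusion, $\Delta_A$ is, up to $O(\zeta)$, the contribution of the paths with $\bigcup_lB_l=A$. Likewise $\Delta_A^-$ is, up to $O(\zeta)$, the contribution of those among them with no $B_l$ equal to $A$.

Apply Lemma 2(b) one factor at a time. On a small $A$-cell, each path of the latter kind is within $o(1)$ of a matrix of rank at most $R_{|A|-1}^\chi$. There are fewer than $H$ such paths, and none if $|A|=1$. Let $L_A$ be the truncation of $\Delta_A^-$ to its $r_{|A|}$ largest singular values on each small cell. On these cells,

$$\|\Delta_A^--L_A\|\le O(\zeta)+o(1).\tag{9}$$

*Step 3: the active operator.* We claim that

$$\Big\|\Phi_*-\sum_A\Delta_A1_{F_A}\Big\|\le O(\zeta)+o(1),\tag{10}$$

where $1_{F_A}$ acts on every component.

The Gram matrix on active vectors has blocks $1_{F_A}J_A^\top J_B1_{F_B}$. By Lemma 4, the blocks with $A\cup B$ not narrow contribute $O(k^{-1/4}\log Q)=o(1)$ in norm. Discard them. At most $2^{s_0}$ blocks remain in each block row and column. So the polynomial approximation applies, and only a bounded number of paths begin or end at any component.

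Each path is now a product of factors $1_{F_B}T$, with $T=J_B$ or $J_B^\top$. We show by induction that a product of the first $j$ factors equals $1_{F_A}T_1\cdots T_j+o(1)$, where $A$ is the union of their indices. If $A$ is not narrow, this product is $o(1)$ and remains so. Otherwise Lemma 2(b) replaces $T_1\cdots T_j$ on the active $A$-cells by an $(A,R)$-flat matrix, with error $o(1)$. Lemma 4 then absorbs the next factor, and we undo the replacement. Grouping the paths by their unions proves (10).

*Step 4: the new spaces.* Let $G_A=\sum_{B\subsetneq A}J_BJ_B^\top$. On a small $A$-cell $c$, define

$$W'_c=\operatorname{range}\big(\phi(G_A)J_A|_c\big)+\operatorname{range}\big(JL_A|_c\big).$$

The dimension bound is immediate. The resolvent identity

$$\phi(G_A+J_AJ_A^\top)=\phi(G_A)-\lambda^{-1}\phi(G_A)J_AJ_A^\top\phi(G_A+J_AJ_A^\top),$$

together with (7), shows that the range of $J(\Phi_A-\Phi_A^-)$ lies in that of $\phi(G_A)J_A$. Hence

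$$v_A=J(\Phi_A-\Phi_A^-+L_A)1_{F_A}y=J\big(\Delta_A-(\Delta_A^--L_A)\big)1_{F_A}y$$

is a sum of vectors from the spaces $W'_c$ of the active $A$-cells. By (7) and (9),

$$\Big(\sum_A\|v_A\|^2\Big)^{1/2}\le\big(O(\sqrt\lambda)+O(\zeta)+o(1)\big)\|y\|.$$

We have the exact identity $Jy=\sum_Av_A+Jy'$, where

$$y'=(y-\Phi_*y)+\Big(\Phi_*-\sum_A\Delta_A1_{F_A}\Big)y+\sum_A(\Delta_A^--L_A)1_{F_A}y.$$

The vector $y'$ is active, because $F_A\subseteq F_B$ for $B\subseteq A$. By (8)–(10),

$$\|y'\|\le\frac{\|Jy\|}{2\sqrt\lambda}+\big(O(\zeta)+o(1)\big)\|y\|.$$

*Step 5: the remainder.* For every $A$,

$$J_A=\phi(G_A)J_A+\sum_{B\subsetneq A}J_B\,\big[J_B^\top(\lambda+G_A)^{-1}J_A\big].$$

This shows that $W'_c$ lies in the range of $J$. When the identity is applied to $y'_A$, the first term lies in the new spaces. Each bracket has norm at most $1/\lambda$ and produces an active coefficient at a smaller set. Applying the identity in decreasing order of $|A|$ expresses $Jy'$ in the new spaces of the active cells, with norm at most $C(s_0,\lambda)\|y'\|$.

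Choose $\lambda$ so that the term $O(\sqrt\lambda)$ is at most $1/4$. Then choose $\zeta$ so that all terms in $\zeta$, including the one multiplied by $C(s_0,\lambda)$, sum to at most $1/8$. This fixes $\kappa$ in terms of $s_0$ alone. The terms $o(1)$ sum to at most $1/8$ for large $k$. □

### B.5 Completing the Proof

We maintain a set of *live* rows, initially $U$, and a space $W_c$ for each small cell. For a cell of a single layer, $W_c$ is initially spanned by the restriction to $c$ of that layer's weight vector. All other spaces start at zero. We perform $\lceil3\log_2Q\rceil\le H$ rounds, and keep $\dim W_c\le d_{|A|}$ for every $A$-cell.

In a round, take an orthonormal basis $w_1,w_2,\dots$ of each $W_c$. Remove from the live set every row $x\in c$ with

$$\sum_jw_j(x)^2>Hd_{|A|}/|c|.$$

This affects at most a fraction $1/H$ of $c$. Over all sets $A$ and all rounds, we lose a fraction $O(\log^2Q)/H\le1/2$ of $U$.

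Next let $e_1,e_2,\dots$ be an orthonormal basis of $\mathbb R^c$ with entries at most $\sqrt{2/|c|}$ in absolute value, such as the real Fourier basis. Put

$$J_A|_c=1_{\text{live}}\sum_jw_je_j^\top.$$

By the Cauchy–Schwarz inequality, $J_A$ is $(A,R_{|A|})$-flat. Replace each $W_c$ by the space $W'_c$ of Lemma 5. The new spaces vanish off the live rows. Their dimensions grow by at most $r_{|A|}$ per round, so the bound $d_{|A|}$ is maintained.

Suppose that before a round, $1_{\text{live}}\rho$ is a sum of vectors from the spaces of the active cells, with root sum of squares at most $\Theta$. By the choice of the $Z_i$, this holds initially with $\Theta_0=(\sum_j\|x_ju_j\|^2)^{1/2}$. After the removal of rows, $1_{\text{live}}\rho=Jy$ for an active $y$ with $\|y\|\le\Theta$. Lemma 5 then replaces $\Theta$ by $C_2\|\rho\|+\Theta/2$. After the last round,

$$\Theta\le2C_2\|\rho\|+Q^{-3}\Theta_0.\tag{11}$$

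The pass covers its final live rows, which number at least $|U_0|/4$. It contributes orthonormal bases of its final spaces as columns of $\Psi$. There are at most $1+4\log Q$ passes, and their final live sets partition the rows. Adding the representations from all passes gives $\rho=\Psi a$, and (11) gives (4).

By (6), the vector $a$ has $O(\log^2Q)\,k^{1+\varepsilon/2}\Gamma\le k^{1+\varepsilon}$ nonzero entries. Each row meets $O(\log Q)\,\Gamma\le k^\varepsilon$ columns. The construction does not depend on $\rho$ and takes polynomial time. □

## C Proof of Theorem 2

We may assume $\varepsilon<1$. Put $L=\log(Nn)$. We first analyze the phase for a guess $K\le2N$. Write $X\lesssim Y$ if $X\le K^{O(\varepsilon)}L^{O(1)}Y$, where the first implied constant is absolute and the second depends on $s$ and $\varepsilon$. Rescaling $\varepsilon$ at the end gives (5).

Fix a distribution $p^*=\sum_ju_j$, with each $u_j$ a nonnegative $(K+1)$-step function, such that $D^*=D(p\|p^*)$ is finite. Let $q\in[\tau,1]^N$ be the current estimate. Put $D=D(p\|q)$ and $X=D-(1+\eta)D^*$.

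*Step 1: a test function.* Let $\bar q$ be $q$ rounded up to a power of two. Put $\ell=1+\log(1/\tau)>2$ and $S_j=\{u_j>\ell\bar q\}$, and define

$$g=\sum_{j=1}^s\Big(\frac{u_j}q1_{S_j^c}+\ell\,1_{S_j}\Big)-1.$$

Then $|g|\le2s\ell$. Outside $\bigcup_jS_j$ we have $g=p^*/q-1$, and inside it $g\ge\log(1/\tau)$. So $\log(p^*/q)\le g$ everywhere. Also $q(1+g)\le p^*$. Hence

$$D-D^*=\sum_w\Big(p\log\frac{p^*}q+q-p^*\Big)\le\sum_w(p-q)g.\tag{12}$$

Outside $\bigcup_jS_j$ we have $p^*\le2s\ell q$, and inside it $p^*\ge2q$. In both cases $qg^2\le24s^2\ell^2(\sqrt{p^*}-\sqrt q)^2$. Since $\sum_w(\sqrt p-\sqrt{q'})^2\le D(p\|q')$ for every nonnegative $q'$, we get

$$\sum_wqg^2\le48s^2\ell^2(D+D^*).\tag{13}$$

*Step 2: expressing it by classes.* The vector $\bar q$ takes $O(L)$ values. In the orderings of line 1, the functions $u_j1_{S_j^c}$ and $\ell1_{S_j}-1/s$ therefore have $O(KL)$ steps. With weights $q^{-1/2}$ and $q^{1/2}$, respectively, they sum to $\sqrt q\,g$. Each summand has norm at most $2\ell\sqrt N$.

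Apply Theorem 1 with $Q$ a sufficiently large power of $Nn$, and with $k=\lceil KL^{C'}\rceil$ for a sufficiently large constant $C'$. We obtain $g=\sum_ia_i\psi_i/\sqrt q$, where

$$\|a\|\le k^\varepsilon\Big(\sum_wqg^2\Big)^{1/2}+\frac1n.$$

The $a_i$ and the functions $\psi_i/\sqrt q$ are polynomially bounded in $Nn$. So $O(L)$ binary places in line 3 suffice to give

$$\Big|g-\sum_{S\in\mathcal J}c_S1_S\Big|\le\frac1{Nn}\quad\text{at every word}.$$

Here $\mathcal J$ lists the classes formed from columns with $a_i\ne0$, and $c_S$ is $\pm a_i$ times the place value. The sum of the squared place values of a number is at most its square. Since the $\psi_i$ are unit vectors, we have

$$\sum_{S\in\mathcal J}c_S^2\,q(S)\le\|a\|^2,\qquad|\mathcal J|\lesssim K,\qquad\Omega\lesssim1.$$

*Step 3: excess error is visible in the classes.* Put $d_S=(\sqrt{p(S)}-\sqrt{q(S)})^2$ and $d=\sum_{S\in\mathcal J}d_S$. Let $Z$ be the union of the $S\in\mathcal J$ with $p(S)>4q(S)$. These classes have $p(S)\le4d_S$ and $q(S)\le d_S$, so $p(Z)\le4d$. Considering them and the other classes separately, we find for every $S\in\mathcal J$ that

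$$|p(S\setminus Z)-q(S)|\le\sqrt{q(S)}\Big(3\sqrt{d_S}+2\sqrt{p(S\cap Z)}\Big).$$

Also $\sum_Sp(S\cap Z)\le4\Omega d$. Write $p-q=p1_Z+(p1_{Z^c}-q)$. The Cauchy–Schwarz inequality gives

$$\sum_w(p-q)g\le8s\ell d+\|a\|(3+4\sqrt\Omega)\sqrt d+2/n.$$

If $X>0$, then $D^*\le D$, and (12) and (13) yield $D-D^*\lesssim\sqrt{dD}+d+1/n$. By the arithmetic–geometric mean inequality, $(1-\eta/2)D-D^*\lesssim(d+1/n)/\eta$. The left side is at least $X/2$. Thus in all cases

$$X\lesssim(d+1/n)/\eta.\tag{14}$$

*Step 4: one update.* Let the batch have size $n_0$, and set $\nu^2=C''L/n_0$. The classes are determined before the batch is seen. The Chernoff bound gives, for each class,

$$\Pr\big(|\sqrt{\hat p(S)}-\sqrt{p(S)}|>\nu\big)\le2e^{-n_0\nu^2}.$$

There are polynomially many classes. So for large $C''$, with probability at least $1-n^{-2}$, none deviates by more than $\nu$. Assume this event.

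Let $u=\frac1{18\Omega}\sum_S\alpha_S1_S$, so that $|u|\le1/18$. Using $\log(1+u)\ge u-u^2$ and the Cauchy–Schwarz inequality at each word,

$$D-D(p\|q(1+u))\ge\frac1{18\Omega}\sum_S\Big(\alpha_S\big(p(S)-q(S)\big)-\frac{\alpha_S^2\,p(S)}{18}\Big).$$

Suppose $\alpha_S\ne0$, and let $x,y$ be as in line 5. For either sign, the ratio of $\sqrt{p(S)}\pm y$ to $x\pm y$ lies in $[1/2,3/2]$. The summand is therefore at least $(\frac14-\frac18)(x-y)^2\ge d_S/18$. If $\alpha_S=0$, then $d_S\le9\nu^2$.

Clipping from above does not increase $D$, and clipping from below adds at most $N\tau=n^{-2}$. The new value $X'$ thus satisfies

$$X'\le X-\frac{\max(0,\ d-9\nu^2|\mathcal J|)}{324\,\Omega}+n^{-2}.\tag{15}$$

Together with (14), this gives

$$X'\le(1-\eta/\Lambda)X+\Lambda K/n_0$$

for a number $1\le\Lambda\lesssim1$ that depends only on $K,L,s,\varepsilon$.

*Step 5: the phases.* Divide the data equally among the $O(L)$ guesses $K=1,2,4,\dots\le2N$. In the phase for $K$, use $\lceil3\Lambda L/\eta\rceil$ batches of equal size. Skip the phase if there are too few observations. There are at most $n$ batches in all, so the event of Step 4 holds for all of them with probability at least $1-1/n$.

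On this event, (15) shows that $D$ increases by at most $1/n$ in total over the whole run. In particular $D\le1+\log N$ throughout. If the phase for $K$ is run, then at its end

$$X\le\frac1n+\frac{\Lambda^2K}{\eta n_0}\lesssim\frac K{\eta^2n},$$

and later phases add at most $1/n$. If it is skipped, then $n\lesssim1/\eta$, and the same bound follows from $X\le1+\log N$.

Normalizing $q$ changes $D$ by $\log\sum q+1-\sum q\le0$. Off the event, the final divergence is at most $\log(N/\tau)=O(L)$, which contributes $O(L/n)$ to the expectation. Finally, $N$ steps suffice for any function, so every comparator is covered by a guess at most twice its own $K$. □

## D Proof of Theorem 3

Scale so that $\sigma=1$, assume $\varepsilon<1$, and enlarge $k$ by a polylogarithmic factor so that Theorem 1 applies. Put $\Lambda=k^\varepsilon$ and $T=\lceil16\Lambda^3\log Q\rceil$.

Draw independent $z_1,\dots,z_T\sim\mathcal N(0,TI_m)$, with mean $\bar z$. The vectors $Y_j=Y+z_j-\bar z$ are jointly Gaussian and uncorrelated. They are therefore independent, each with law $\mathcal N(\mu,TI_m)$.

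Start from $g=0$. In step $j$, apply Theorem 1 with $g$ as an additional weight vector, and with a sufficiently large power of $Q$ in place of $Q$. Let $\beta=\Psi^\top(\mu-g)$ and $\hat\beta=\Psi^\top(Y_j-g)$. With probability at least $1-1/Q$, every coordinate in every step satisfies $|\hat\beta_i-\beta_i|\le\nu$, where $\nu=O(\sqrt{T\log Q})$. Assume this event.

Keep the coordinates with $|\hat\beta_i|\ge4\nu$, and add $\Lambda^{-1}\sum_{\text{kept}}\hat\beta_i\psi_i$ to $g$. The row sparsity of $\Psi$ gives $\|\Psi\|^2\le\Lambda$. So $\|\mu-g\|^2$ decreases by at least

$$\frac1\Lambda\sum_{\text{kept}}(2\beta_i\hat\beta_i-\hat\beta_i^2)\ge\frac1{4\Lambda}\sum_{\text{kept}}\beta_i^2.$$

In particular $\|g\|\le2Q$ throughout. A coordinate that is not kept has $|\beta_i|\le5\nu$.

Fix a comparator $f$, and put $X=\|\mu-g\|^2-\|\mu-f\|^2$. Theorem 1 gives $f-g=\Psi a$, where $a$ has a support $\mathcal J$ of size at most $\Lambda k$ and $\|a\|\le\Lambda\|f-g\|+1$. Therefore

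$$X=2\langle\beta,a\rangle-\|f-g\|^2\le(\Lambda^2+1)\|\beta_{\mathcal J}\|^2+1.$$

The value of $X$ never increases, and it decreases by at least $(\|\beta_{\mathcal J}\|^2-25\nu^2\Lambda k)/(4\Lambda)$. Its next value is thus at most

$$\Big(1-\frac1{8\Lambda^3}\Big)X+O(\nu^2k).$$

Initially $X\le Q^2$. After $T$ steps, $X\le1+O(\Lambda^3\nu^2k)=O(k^{1+6\varepsilon}\log^2Q)$. Output $\hat\mu=g$ and rescale $\varepsilon$. □
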